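# The Hough transform estimator on a pixel grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The limit theory of the Hough transform estimator assumes exact coordinates, whereas the algorithm is applied to pixels. We consider $n$ points on a line segment, perturbed by isotropic Gaussian noise and rounded to a grid of mesh $h\to0$. The estimator maximizes the number of points in a strip of fixed width.

When the orientation of the line is random with a density, the error has order $(n^{-1}+h^2)^{1/3}$, and the classical cube root law holds if $nh^2\to0$. If $nh^2$ has a positive or infinite limit, we obtain a different law, described by a Gaussian process and a random lattice. The estimated direction then locks to a rational direction, and the limiting angular error has an explicit cubic tail.

For a fixed line of irrational slope and $h$ proportional to $n^{-1/2}$, the cube root rate holds if and only if the slope is badly approximable. It therefore fails for almost every line.

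Dithering the points within their pixels restores the classical law for every orientation, provided $h=o(n^{-1/3}/\log n)$. For that law the optimal strip width is $2\sqrt2$ times the standard deviation of the noise.

## Notation

| Symbol | Meaning |
|---|---|
| $U_\phi,\ U'_\phi$ | $(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$ |
| $\{x\}$ | fractional part of the real number $x$ |
| $v\wedge v'$ | determinant of two planar vectors |
| primitive vector | a nonzero lattice vector that is not an integer multiple of a shorter one |
| $c,\ C$ | positive constants, not depending on $n$ or $h$, which may change from line to line |

# 1 Introduction

## 1.1 The Hough transform estimator

The Hough transform (HT) finds a line in an image by voting. In the polar form of Duda and Hart (1972), the parameter $\theta=(\phi,t)$ ranges over $\Theta=(\mathbb R/2\pi\mathbb Z)\times[0,\infty)$. A point $z$ casts the vote

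$$m_\theta(z)=1\{|U_\phi\cdot z-t|\le r/2\},$$

where $r>0$ is the width of the template. For data $Z_1,\dots,Z_n$, the HT estimator maximizes

$$M_n(\theta)=\frac1n\sum_{i=1}^n m_\theta(Z_i).$$

A digital image does not supply $Z_i$. It supplies the nearest point $Z_i^h$ of the grid $h\mathbb Z^2$. The subject of this work is the *digital HT estimator*

$$\hat\theta=(\hat\phi,\hat t)\in\arg\max_{\theta\in\Theta}M_n^h(\theta),\qquad M^h_n(\theta)=\frac1n\sum_{i=1}^n m_\theta(Z_i^h).\tag{1.1}$$

Any measurable maximizer may be used. Points that fall in the same pixel vote separately, and $\Theta$ is not quantized.

Without rounding, the error has order $n^{-1/3}$. One might therefore expect rounding to be harmless when $h$ is much smaller than $n^{-1/3}$. The following heuristic shows why this is wrong.

An angular window of length $\delta$ typically contains the direction of a primitive vector $k\in\mathbb Z^2$ of length about $\delta^{-1/2}$. The grid consists of rows perpendicular to $k$, at spacing $h/|k|$. A strip parallel to these rows can be placed so that it holds more rows than its width warrants. This raises the criterion by about $h\delta^{1/2}$. The sampling fluctuation in the same window is $n^{-1/2}\delta^{1/2}$.

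The two effects are thus comparable when $h\asymp n^{-1/2}$, that is, when the number of points per pixel is of order one.

## 1.2 Literature survey

### 1.2.1 Statistical theory of the HT

Goldenshluger and Zeevi (2004) derived the cube root asymptotics of the Cartesian HT from the theory of Kim and Pollard (1990). Dattner (2007, 2009) treated the polar HT in the errors-in-variables model, which is our starting point. He noted its rotation equivariance and proposed the rule $r=3\sigma$ on the basis of simulations. These works use unrounded data.

Tang, Banerjee and Kosorok (2012) studied a one-dimensional cube root problem on a grid, the current status model. There the transition occurs at mesh $n^{-1/3}$.

### 1.2.2 Discretization of the HT

Discretization errors are a classical topic in computer vision [van Veen and Groen (1981), Kiryati, Lindenbaum and Bruckstein (1991)]. So is the special role of rational directions on a pixel array [Svalbe (1989)]. More recently, Smirnov and Karpenko (2023) analyzed the digital lines used by the fast HT, and Huber et al. (2026) proposed a stable alternative to discretized voting. Dithering of images goes back to Roberts (1962). We know of no earlier limit distribution for (1.1).

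### 1.2.3 Number theory relevant to our model

Counting lattice points along rows of a nearby rational direction is a standard device [see Huxley (1996)]. Random affine lattices appear as limit objects in Elkies and McMullen (2004) and Marklof and Strömbergsson (2010). Our use of Ratner's theorem in Lemma 3.4 follows the strategy of Elkies and McMullen.

## 1.3 Summary

Chapter 2 collects the published tools that we use. Chapter 3 states and proves the results, all for Gaussian noise around a bounded segment.

Theorem 3.1 gives rates of convergence. For a random orientation, Theorem 3.2 gives the limit distribution in every regime $nh^2\to\kappa\in[0,\infty]$ and proves locking when $\kappa>0$. Theorem 3.3 computes the tail of the new law. Theorem 3.4 characterizes the rate for a fixed irrational slope when $h$ is proportional to $n^{-1/2}$. Theorem 3.5 treats dithering and the choice of $r$.

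# 2 Preliminaries

## 2.1 Empirical processes

Let $\mathcal F$ be a suitably measurable class of VC type with envelope $B$. Then

$$E\sup_{g\in\mathcal F}|P_ng-Pg|\le C(EB^2/n)^{1/2}\tag{2.1}$$

[van der Vaart and Wellner (1996), Theorem 2.14.1]. If the envelope is $1$ and $\sup_{\mathcal F}Pg^2\le b\le1/2$, then

$$E\sup_{g\in\mathcal F}|P_ng-Pg|\le C\Big[\Big(\frac{b\log(1/b)}n\Big)^{1/2}+\frac{\log(1/b)}n\Big]\tag{2.2}$$

[Giné and Guillou (2001), Proposition 2.1]. The constants depend only on the VC characteristics. Indicators of strips form such a class, and so do their differences.

## 2.2 Random lattices

Planar lattices of covolume one form the space $SL_2(\mathbb R)/SL_2(\mathbb Z)$. Their translates $L+\omega$ form the space $\mathcal X=ASL_2(\mathbb R)/ASL_2(\mathbb Z)$, where $ASL_2(\mathbb R)$ is the group of affine maps with determinant one.

Each space has a unique invariant probability measure, called Haar measure. Under Haar measure on $\mathcal X$, the lattice $L$ is Haar distributed, and $\omega$ is uniform on $\mathbb R^2/L$ given $L$. We use four facts.

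**(L1)** The expected number of primitive vectors of a Haar lattice in a Borel set is $6/\pi^2$ times its area [Siegel (1945)].

**(L2)** Haar measure on lattices is ergodic for the shears $(x,y)\mapsto(x,y-sx)$. If $\mathbb Z^2$ is rotated by an angle having a density and then multiplied by $\mathrm{diag}(\tau,\tau^{-1})$, its law converges to Haar measure as $\tau\to0$ [Eskin and McMullen (1993); Marklof and Strömbergsson (2010), Section 5].

**(L3)** Let a probability measure on $\mathcal X$ be invariant and ergodic under a unipotent one-parameter subgroup. Then it is the $H$-invariant measure on a closed orbit of some closed connected subgroup $H$ containing that subgroup [Ratner (1991)].

**(L4)** For almost every real $\alpha$, infinitely many reduced fractions satisfy $|\alpha-p/q|<(q^2\log q\log\log q)^{-1}$ [Khinchin (1964), Theorem 32].

# 3 Statistical properties of the digital HT estimator

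## 3.1 Observation model

**Assumption 1.** The unrounded points are

$$Z_i=t_0U_{\phi_0}+\xi_iU'_{\phi_0}+\lambda_i,\qquad i=1,\dots,n.$$

Here $t_0>0$, and the $\xi_i$ are i.i.d., bounded and nonconstant. The $\lambda_i$ are i.i.d. $N_2(0,\sigma^2I)$ with $\sigma>0$, independent of the $\xi_i$. The width $r$ is fixed, and $h=h_n\to0$.

Assumption 1 holds throughout, and $\theta_0=(\phi_0,t_0)$. The next assumption is used only where stated.

**Assumption 2.** The angle $\phi_0$ has a density and is independent of the $\xi_i$ and $\lambda_i$.

Under Assumption 2, probabilities include the randomness of $\phi_0$.

### 3.1.1 Asymptotic results

**Theorem 3.1** *Uniformly in $\phi_0$, $\ \hat\theta-\theta_0=O_p(n^{-1/3}+h^{1/2})$. Under Assumption 2,*

$$\hat\theta-\theta_0=O_p(n^{-1/3}+h^{2/3}).$$

The limit distribution has a Gaussian ingredient and an arithmetic ingredient.

Let $f$ be the $N(0,\sigma^2)$ density, and put $f_0=f(r/2)$ and $f_1=|f'(r/2)|$. Let $X=\xi+\eta$, where $\eta\sim N(0,\sigma^2)$ is independent of $\xi$. Let $G$ be the continuous centered Gaussian process on $\mathbb R^2$ with $G(0)=0$ and

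$$E[G(s,u)-G(s',u')]^2=2f_0\,E|(s-s')X-(u-u')|.\tag{3.1}$$

The corresponding formula in Dattner (2007, Theorem 3.3) has $\xi$ in place of $X$. The noise along the line does contribute, as (3.3) below shows.

For $0<\kappa\le\infty$ define

$$\Lambda(s,u)=f_1E(s\xi-u)^2,\qquad F_\kappa=\kappa^{-1/2}G-\Lambda .$$

The classical cube root limit is the almost surely unique maximizer $W$ of $F_1$.

Now let $L+\omega$ be Haar distributed on $\mathcal X$ and independent of $G$. Let $\mathcal P$ be the set of primitive $v=(x,y)\in L$ with $x>0$. For $v\in\mathcal P$ and $u\in\mathbb R$ put

$$\beta_v=\Big\{\omega\wedge v+\frac{ry^2}{2x}\Big\},\qquad S_v=\frac{f_0(1-\beta_v)}x,\qquad \Psi(v,u)=F_\kappa\Big(\frac yx,u\Big)+S_v .$$

These quantities do not depend on the representative $\omega$, because $L\wedge L\subset\mathbb Z$. By Lemma 3.5 below, $\Psi$ almost surely has a unique maximizer $(v_*,u_*)$. Write $v_*=(x_*,y_*)$ and $s_*=y_*/x_*$.

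Call a primitive $k\in\mathbb Z^2$ *attached* to $\phi$ if

$$k\cdot U_\phi>0,\qquad |k|\le2h^{-1/2},\qquad |k\cdot U'_\phi|\le h^{1/2}.\tag{3.2}$$

We may assume $h\le1/4$. Minkowski's convex body theorem then gives every $\phi$ an attached vector. Let $\hat k$ be a shortest vector attached to $\hat\phi$.

**Theorem 3.2** *Let Assumption 2 hold, and let $nh^2\to\kappa$.*

*(a) If $\kappa=0$, then $n^{1/3}(\hat\theta-\theta_0)\xrightarrow{d}W$.*

*(b) If $0<\kappa\le\infty$, then*

$$\big(h^{-2/3}(\hat\phi-\phi_0),\ h^{-2/3}(\hat t-t_0),\ h^{1/3}|\hat k|\big)\xrightarrow{d}(s_*,u_*,x_*),$$

*and*

$$\hat\phi-\arg\hat k=O_p(h^{4/3}).$$

The last statement is the locking property. The estimated angle lies at distance of order $h^{2/3}$ from the truth, but within order $h^{4/3}$ of a rational direction with $|\hat k|\asymp h^{-1/3}$. Although $\phi_0$ has a density, $\hat\phi$ lies with probability close to one in a deterministic set of Lebesgue measure $O(h^{2/3})$.

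The case $\kappa=\infty$ shows that more data cannot reduce the error below order $h^{2/3}$. This is much larger than one pixel.

**Theorem 3.3** *For every $0<\kappa\le\infty$,*

$$P(|s_*|>z)\sim\frac{8\sigma^4}{3\pi^2r^2(\operatorname{Var}\xi)^2}\,z^{-3},\qquad z\to\infty .$$

*In contrast, $W$ has finite moments of all orders.*

Thus the new law is not a rescaling of the classical law for any $\kappa>0$. Its tail constant does not depend on $\kappa$.

### 3.1.2 Loss of equivariance

Rounding destroys rotation equivariance. The next theorem shows that even the rate depends on the arithmetic of the slope.

**Theorem 3.4** *Let $h=(\kappa/n)^{1/2}$ with $0<\kappa<\infty$. Fix $\phi_0$ with $\tan\phi_0$ irrational, and let $\mu\ge2$. Then*

$$n^{\mu/(4\mu-2)}(\hat\theta-\theta_0)=O_p(1)\quad\Longleftrightarrow\quad\inf_{p\in\mathbb Z,\ q\in\mathbb N}q^{\mu}\Big|\tan\phi_0-\frac pq\Big|>0 .$$

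For $\mu=2$ the rate is $n^{1/3}$, and the condition says that $\tan\phi_0$ is badly approximable. By (L4), this fails for almost every $\phi_0$. There is no conflict with Theorem 3.1, since the unfavorable sample sizes depend on $\phi_0$.

### 3.1.3 Dithering and the choice of the parameter $r$

Let $Z_i^\circ=Z_i^h+hV_i$, where the $V_i$ are i.i.d. uniform on $[-1/2,1/2]^2$ and independent of the data. Let $\hat\theta^\circ$ be the HT estimator computed from the $Z_i^\circ$.

**Theorem 3.5** *If $h=o(n^{-1/3}/\log n)$, then $n^{1/3}(\hat\theta^\circ-\theta_0)\xrightarrow{d}W$ for every fixed $\phi_0$. Moreover,*

$$W\overset d=\Big(\frac{8\sigma^4}{r^2f(r/2)}\Big)^{1/3}W_1,$$

*where the law of $W_1$ does not depend on $r$. The factor is smallest at $r=2\sqrt2\,\sigma$.*

Since $2\sqrt2\approx2.83$, this accounts for the empirical rule $r=3\sigma$. If in addition $nh^2\to\infty$, dithering improves on the rate in Theorem 3.2(b).

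## 3.2 Proofs

### 3.2.1 Auxiliary results

Expectations in this subsection are conditional on $\phi_0$, and all constants are uniform in $\phi_0$. Put

$$M=EM_n,\qquad D=EM_n^h-M,\qquad \rho(\theta)=\min(|\theta-\theta_0|,1),$$

$$\nu_n(\theta)=(M_n-M)(\theta)-(M_n-M)(\theta_0).$$

The first lemma is the known theory for unrounded data, in the form that we need.

**Lemma 3.1** *The process $a\mapsto M_n(\theta_0+a)$ is independent of $\phi_0$. Moreover:*

*(a) $M(\theta)-M(\theta_0)\le-c_0\rho(\theta)^2$ for some $c_0>0$, and $M(\theta_0+a)-M(\theta_0)=-\Lambda(a)+o(|a|^2)$.*

*(b) For each $\zeta>0$, $\ \sup_\theta[|\nu_n(\theta)|-\zeta\rho(\theta)^2]=O_p(n^{-2/3})$.*

*(c) If $\delta\to0$ and $n\delta^3\to\kappa\in(0,\infty]$, then $\delta^{-2}[M_n(\theta_0+\delta\,\cdot)-M_n(\theta_0)]$ converges in distribution to $F_\kappa$, for the topology of uniform convergence on compact sets.*

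*Proof.* Write $\lambda=\epsilon U_{\phi_0}+\eta U'_{\phi_0}$ and $X=\xi+\eta$. Then $\epsilon$, $X$ and $\phi_0$ are independent, and

$$U_\phi\cdot Z-t=(t_0+\epsilon)\cos(\phi-\phi_0)+X\sin(\phi-\phi_0)-t.\tag{3.3}$$

This gives the first assertion.

By isotropy,

$$M(\theta)=Eg\big(t_0\cos(\phi-\phi_0)+\xi\sin(\phi-\phi_0)-t\big),\qquad g(z)=P(|\epsilon+z|\le r/2).$$

The function $g$ has a unique maximum at $0$, vanishes at infinity, and satisfies $g''(0)=-2f_1$. Since $\xi$ is nonconstant and $t_0>0$, part (a) follows.

For small $\delta$, the class $\{m_\theta-m_{\theta_0}:|\theta-\theta_0|\le\delta\}$ has the envelope

$$1\big\{\big||\epsilon|-r/2\big|\le C\delta(1+|X|+|\epsilon|)\big\},$$

whose mean is $O(\delta)$. By (2.1), $E\sup_{|\theta-\theta_0|\le\delta}|\nu_n|\le C(\delta/n)^{1/2}$. Also $\sup_\Theta|\nu_n|=O_p(n^{-1/2})$. Summing over dyadic shells gives (b). The same bound gives (c) for $\kappa=\infty$.

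At $\theta_0+\delta(s,u)$, the residual (3.3) equals $\epsilon+\delta(sX-u)$ up to second-order terms. Hence $\delta^{-1}E(m_{\theta_0+\delta a}-m_{\theta_0+\delta a'})^2$ converges to the right side of (3.1). For finite $\kappa$, part (c) now follows from the central limit theorem for VC classes changing with $n$ [van der Vaart and Wellner (1996), Theorem 2.11.22]. ∎

**Lemma 3.2** $R_n:=\sup_\theta|M_n^h(\theta)-M_n(\theta)-D(\theta)|=o_p(n^{-2/3}+h^{4/3})$.

*Proof.* Every projection of $Z$ has density at most $f(0)$, so $P(m_\theta(Z^h)\ne m_\theta(Z))\le Ch$. Apply (2.2) to the differences $m_\theta(Z^h)-m_\theta(Z)$, with $b=C(n^{-1}+h^2)^{1/2}$. This gives $ER_n=O(b^{3/2}\log^{1/2}(1/b))=o(b^{4/3})$. ∎

The effect of rounding is therefore carried by the deterministic function $D$. The next lemma describes it.

**Lemma 3.3** *Let $k$ be attached to $\phi$. Put $d=h/|k|$ and $\gamma=\phi-\arg k$, so that $|\gamma|\le2h^{1/2}/|k|$. For $\theta=(\phi,t)$:*

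*(a) $|D(\theta)|\le Cd\min(1,d/|\gamma|)+Ch^{3/2}$. In particular, $|D(\theta)|\le Cd$.*

*(b) If $|\theta-\theta_0|\le1$, then*

$$D(\theta)\le df_0\Big(1-\Big\{\frac r{d\cos\gamma}\Big\}\Big)+O\big(d|\theta-\theta_0|+h^{3/2}\big).$$

*(c) If in addition $\gamma=0$ and $t-r/2\in d\mathbb Z$, then (b) holds with equality.*

*Proof.* Let $w$ be the density of $X$. The density of $Z$ is $p(z)=f(U_{\phi_0}\cdot z-t_0)\,w(U'_{\phi_0}\cdot z)$. Let $p_h(z)$ be the average of $p$ over $z+[-h/2,h/2]^2$. Then $P(Z^h=z)=h^2p_h(z)$ for $z\in h\mathbb Z^2$.

Since $\xi$ is bounded, $p$, $p_h$ and their derivatives up to order three are bounded by $C(1+|z|)^{-4}$. Also $|p_h-p|\le Ch^2(1+|z|)^{-4}$.

Use coordinates $(z_1,z_2)$ in the frame $U_{\arg k},U'_{\arg k}$. Since $k$ is primitive, the grid is a union of rows on the lines $z_1=jd$, $j\in\mathbb Z$. Each row is an arithmetic progression with step $\ell=h|k|\le2h^{1/2}$, and $d\ell=h^2$.

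*Step 1: summation along the rows.* The strip meets the line $z_1=jd$ in an interval $J_j$, which may be empty or the whole line. The Euler–Maclaurin formula of order three gives

$$\Big|\ell\sum_{z\in J_j\cap h\mathbb Z^2}p_h(z)-\int_{J_j}p_h\Big|\le C\ell\sum_{z\in\partial J_j}(1+|z|)^{-2}+C\ell^3(1+|jd|)^{-2}.$$

The endpoints lie on the two edges of the strip. On each edge they are spaced by $d/|\sin\gamma|\ge h^{1/2}$. After multiplying by $d$ and summing over $j$, the total error is at most $Ch^2h^{-1/2}+C\ell^3\le Ch^{3/2}$. Thus

$$EM_n^h(\theta)=\int\sum_{j:\,A\le jd\le B}d\,p_h(jd,z_2)\,\mathrm dz_2+O(h^{3/2}),$$

where

$$A=\frac{t-r/2-z_2\sin\gamma}{\cos\gamma},\qquad B=A+\frac r{\cos\gamma}.$$

*Step 2: summation across the rows.* Put $\psi(x)=1/2-\{x\}$. Apply the Euler–Maclaurin formula of order two to the inner sum, and replace $p_h$ by $p$. Both errors integrate to $O(h^2)$. Hence

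$$D(\theta)=d\int\big[\psi(B/d)\,p(B,z_2)+\psi(-A/d)\,p(A,z_2)\big]\,\mathrm dz_2+O(h^{3/2}).\tag{3.4}$$

The integral is bounded. As functions of $z_2$, the two factors involving $\psi$ have antiderivatives of size $O(d/|\gamma|)$. Integration by parts shows that the integral is also $O(d/|\gamma|)$. Since $h^{3/2}\le2d$, this proves (a).

Now let $|\theta-\theta_0|\le1$. Both $p(A,z_2)$ and $p(B,z_2)$ differ from $f_0w(z_2)$ by at most $C(|\theta-\theta_0|+|\gamma|)(1+|z_2|)^{-2}$. Also $d|\gamma|\le2h^{3/2}$. Finally,

$$\psi(B/d)+\psi(-A/d)=1-\{B/d\}-\{-A/d\}\le1-\{(B-A)/d\},$$

with equality when $A\in d\mathbb Z$. Substitution in (3.4) gives (b) and (c). ∎

### 3.2.2 Proof of Theorem 3.1

Let $\Delta_k$ be the angular distance between $\arg k$ and $\phi_0$. For $K>0$ define

$$\Omega(K)=\sup_{k\ \text{primitive}}\Big(\frac{Kh}{|k|}-\Delta_k^2\Big)\ge0 .$$

If $k$ is attached to $\phi$, then $\Delta_k^2\le2\pi^2\rho(\theta)^2+8h/|k|$. By Lemma 3.3(a), for each $\zeta\in(0,1)$ there is therefore a constant $K_\zeta$ such that

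$$|D(\theta)|\le\zeta\rho(\theta)^2+\Omega(K_\zeta)\qquad\text{for all }\theta.\tag{3.5}$$

Since $M_n^h(\hat\theta)\ge M_n^h(\theta_0)$, Lemma 3.1(a) gives

$$c_0\rho(\hat\theta)^2\le|\nu_n(\hat\theta)|+|D(\hat\theta)|+|D(\theta_0)|+2R_n .$$

Take $\zeta<c_0/3$, and use (3.5), Lemma 3.1(b) and Lemma 3.2. Uniformly in $\phi_0$,

$$\rho(\hat\theta)^2\le C\,\Omega(K_\zeta)+O_p(n^{-2/3}+h^{4/3}).\tag{3.6}$$

The bound $\Omega(K)\le Kh$ proves the first claim.

If $\Omega(K)>b$, then some $k$ satisfies $|k|<Kh/b$ and $\Delta_k<(Kh/|k|)^{1/2}$. The set of such $\phi_0$ has Lebesgue measure at most

$$\sum_{0<|k|<Kh/b}2(Kh/|k|)^{1/2}\le CK^2h^2b^{-3/2}.$$

Under Assumption 2, absolute continuity gives

$$\Omega(K)=O_p(h^{4/3}).\tag{3.7}$$

Together with (3.6), this proves the second claim. ∎

### 3.2.3 Proof of Theorem 3.2

Suppose first that $\kappa=0$. Since $\zeta$ is arbitrary in (3.5), relation (3.7) shows that $D=o_p(n^{-2/3})$ uniformly on every ball of radius $O(n^{-1/3})$ about $\theta_0$. Part (a) follows from Theorem 3.1, Lemmas 3.1(c) and 3.2, and the argmax theorem [Kim and Pollard (1990), Theorem 2.7].

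For part (b), put $\delta=h^{2/3}$. The proof has three steps.

#### Step 1: The local structure of the grid

Define

$$T_\phi k=(h^{1/3}\,k\cdot U_\phi,\ h^{-1/3}\,k\cdot U'_\phi),\qquad \omega_h=(0,-r\delta^{-2}),\qquad \mathcal L_h(\phi)=T_\phi\mathbb Z^2+\omega_h\in\mathcal X .$$

Suppose $v=(x,y)=T_{\phi_0}k$ stays in a compact subset of $\{x>0\}$. From $|k|=h^{-1/3}(x^2+\delta^2y^2)^{1/2}$ we obtain, with $d=h/|k|$,

$$\frac{\arg k-\phi_0}\delta=\frac yx+o(1),\qquad\frac d{\delta^2}=\frac1x+o(1),\qquad\frac rd=\omega_h\wedge v+\frac{ry^2}{2x}+o(1).\tag{3.8}$$

**Lemma 3.4** *Under Assumption 2, the law of $\mathcal L_h(\phi_0)$ converges to Haar measure on $\mathcal X$.*

*Proof.* By (L2), the law of $T_{\phi_0}\mathbb Z^2$ converges to Haar measure. The fibers of $\mathcal X$ over the space of lattices are compact, so the laws of $\mathcal L_h(\phi_0)$ are tight. Let $Q$ be a limit point.

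For fixed $s$ we have $T_{\phi+s\delta}=A_hT_\phi$, where

$$A_h=\begin{pmatrix}\cos s\delta&\delta\sin s\delta\\-\delta^{-1}\sin s\delta&\cos s\delta\end{pmatrix}.$$

Hence $\mathcal L_h(\phi+s\delta)=A_h\mathcal L_h(\phi)+(\omega_h-A_h\omega_h)$. These affine maps converge to

$$g_s(x,y)=(x+rs,\ y-sx-rs^2/2).$$

The maps $g_s$ form a unipotent one-parameter group with no fixed point in the plane. The total variation distance between the laws of $\phi_0$ and $\phi_0+s\delta$ tends to zero. Therefore $Q$ is invariant under every $g_s$.

The projections of the ergodic components of $Q$ are shear invariant and average to Haar measure. Since Haar measure is ergodic, almost every component projects to it.

Fix such a component, and let $H$ be the group given by (L3). The linear parts of $H$ have an orbit of full Haar measure, so they form all of $SL_2(\mathbb R)$. The translations in $H$ then form an $SL_2(\mathbb R)$-invariant subgroup of $\mathbb R^2$. This subgroup is $\{0\}$ or $\mathbb R^2$.

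In the first case, taking linear parts is an isomorphism from $H$ onto $SL_2(\mathbb R)$. The element with linear part $-I$ is then central, so its unique fixed point is fixed by all of $H$. This is impossible, because $H$ contains the maps $g_s$.

Thus $H=ASL_2(\mathbb R)$, and $Q$ is Haar measure. ∎

#### Step 2: The limiting maximization problem

For $\zeta>0$ put

$$N_\zeta=\sup_a\big[\kappa^{-1/2}|G(a)|-\zeta\Lambda(a)\big].\tag{3.9}$$

The supremum of $|G|$ over $|a|\le2^j$ is distributed as $2^{j/2}$ times its supremum over the unit disc, which has Gaussian tails. The form $\Lambda$ is positive definite. Summing over dyadic shells shows that $N_\zeta$ has finite moments of all orders.

**Lemma 3.5** *Almost surely, $\beta_v\neq0$ for all $v\in\mathcal P$, the function $\Psi$ has a unique maximizer, and $\max\Psi>\max F_\kappa$.*

*Proof.* Distinct vectors of $\mathcal P$ are linearly independent. Given $(G,L)$, the marks $\beta_v$ are therefore uniform on $[0,1)$ and pairwise independent. In particular, they are nonzero almost surely.

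We prove the strict inequality first. Fix a lattice $L$, and apply (L4) after a linear change of variables. For almost every $s$, there is a sequence in $\mathcal P$ along which

$$x\to\infty,\qquad |y/x-s|\,x^2\log x\to0 .\tag{3.10}$$

For a Haar lattice, shear invariance shows that the probability of this event does not depend on $s$. By Fubini's theorem it equals one for every $s$.

Let $(s^\dagger,u^\dagger)$ maximize $F_\kappa$. This point is independent of $L$, so (3.10) holds almost surely with $s=s^\dagger$. By (3.1) and Dudley's entropy bound, $F_\kappa$ almost surely has modulus of continuity $O((b\log(1/b))^{1/2})$ at distance $b$ on compact sets. Along the sequence (3.10), it follows that

$$F_\kappa(y/x,u^\dagger)\ge\max F_\kappa-o(1/x).$$

By the Borel–Cantelli lemma for pairwise independent events, infinitely many of these vectors have $\beta_v\le1/2$. For them $S_v\ge f_0/(2x)$. Hence $\sup\Psi>\max F_\kappa$.

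Next we prove existence. Since $S_v\le f_0/x$, vectors with large $x$ stay a fixed amount below the supremum. For bounded $x$, the inequality

$$\Psi(v,u)\le N_{1/2}-c\,y^2/x^2+f_0/x$$

confines the vectors with $\sup_u\Psi(v,u)\ge0$ to a bounded set. Only finitely many vectors compete, so the supremum is attained.

Finally, the pairwise independence of the marks shows that the numbers $\max_u\Psi(v,u)$ are almost surely distinct. For each $v$, the maximizing $u$ is unique. This follows from Lemma 2.6 of Kim and Pollard (1990) if $\kappa<\infty$, and from strict concavity if $\kappa=\infty$. ∎

#### Step 3: Convergence of the maximizers

Put $\hat a=(\hat\theta-\theta_0)/\delta$, and define

$$F^{(n)}(a)=\delta^{-2}[M_n(\theta_0+\delta a)-M_n(\theta_0)],\qquad \Psi_n(a)=F^{(n)}(a)+\delta^{-2}D(\theta_0+\delta a).$$

By Theorem 3.1, $\hat a$ is tight. By Lemma 3.2, it maximizes $\Psi_n$ up to $2R_n/\delta^2=o_p(1)$. The process $F^{(n)}$ is independent of $\mathcal L_h(\phi_0)$.

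From any subsequence, extract a further one along which these objects converge jointly in distribution. Apply the almost sure representation by perfect maps [van der Vaart and Wellner (1996), Section 1.10], which preserves their relation to all the other variables. We may then assume that, almost surely,

- $F^{(n)}\to F_\kappa$ uniformly on compact sets;
- $\mathcal L_h(\phi_0)\to L+\omega$, independent of $F_\kappa$;
- $\hat a\to(s_\infty,u_\infty)$ and $R_n/\delta^2\to0$.

Fix an outcome for which Lemma 3.5 also holds. Constants may now depend on this outcome.

*Lower bound.* Choose primitive $k_n$ with $T_{\phi_0}k_n\to v_*$, and let $d_n=h/|k_n|$. For large $n$, the vector $k_n$ is attached to $\arg k_n$. By (3.8), $r/d_n$ converges modulo one to $\beta_{v_*}\ne0$, so $\{r/d_n\}\to\beta_{v_*}$.

Take $\phi=\arg k_n$. Choose $t$ within $d_n$ of $t_0+\delta u_*$ such that $t-r/2\in d_n\mathbb Z$. Lemma 3.3(c) and (3.8) give

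$$\liminf\Psi_n(\hat a)\ge\Psi(v_*,u_*)>\max F_\kappa.\tag{3.11}$$

*Locking.* Since $F^{(n)}(\hat a)\to F_\kappa(s_\infty,u_\infty)$, relation (3.11) forces $D(\hat\theta)\ge c\delta^2$ for large $n$. Put $\hat d=h/|\hat k|$ and $\hat\gamma=\hat\phi-\arg\hat k$. Because $h^{3/2}=o(\delta^2)$, Lemma 3.3(a) yields

$$\hat d\ge c\delta^2,\qquad|\hat\gamma|\le C\hat d^{\,2}/\delta^2 .$$

The first inequality says that $h^{1/3}|\hat k|$ is bounded above. By (3.2) and $\hat\phi-\phi_0=O(\delta)$,

$$|T_{\phi_0}\hat k|\le h^{1/6}+Ch^{1/3}|\hat k| .$$

The nonzero vectors of a convergent sequence of lattices stay away from zero. So $h^{1/3}|\hat k|$ is also bounded away from zero. Consequently $\hat d\asymp\delta^2$ and $\hat\gamma=O(\delta^2)=O(h^{4/3})$.

*Upper bound.* The sequence $T_{\phi_0}\hat k$ is bounded. Any limit point $v=(x,y)$ belongs to $\mathcal P$. Along the corresponding subsequence, $h^{1/3}|\hat k|\to x$ and $s_\infty=y/x$. Also

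$$\frac r{\hat d\cos\hat\gamma}-\frac r{\hat d}=O(\delta^2).$$

Since $\beta_v\neq0$, Lemma 3.3(b) and (3.8) give $\limsup\Psi_n(\hat a)\le\Psi(v,u_\infty)$ along this subsequence. By (3.11) and uniqueness, $(v,u_\infty)=(v_*,u_*)$.

The original subsequence was arbitrary, so both claims of (b) follow. ∎

### 3.2.4 Proof of Theorem 3.3

Since $F_1(W)\ge0$, we have $\Lambda(W)\le2N_{1/2}$, with $\kappa=1$ in (3.9). So $W$ has moments of all orders.

Put $c_1=f_1\operatorname{Var}\xi$, so that $\min_u\Lambda(s,u)=c_1s^2$. For $\tau\ge1/2$, let $Y(\tau)$ be the number of $v\in\mathcal P$ whose slope $s=y/x$ satisfies

$$|s|>z,\qquad S_v\ge\tau c_1s^2 .$$

Such a vector has $x\le C/s^2$. Two of them would have a nonzero determinant of size at most $Cz^{-3}$. Hence $Y(\tau)\le1$ for large $z$.

The area element is $x\,\mathrm dx\,\mathrm ds$, and the marks are uniform given $L$. By (L1),

$$P(Y(\tau)=1)=\frac6{\pi^2}\int_{|s|>z}\int_0^1\frac12\Big(\frac{f_0(1-\beta)}{\tau c_1s^2}\Big)^2\mathrm d\beta\,\mathrm ds=\frac{2f_0^2}{3\pi^2\tau^2c_1^2z^3}.\tag{3.12}$$

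Fix $\zeta\in(0,1/4)$. Outside an event of probability $o(z^{-3})$ we have $N_\zeta\le\zeta c_1z^2$. Then, for all $s$,

$$-(1+\zeta)c_1s^2-\zeta c_1z^2\le\max_uF_\kappa(s,u)\le-(1-\zeta)c_1s^2+\zeta c_1z^2 .$$

If $|s_*|>z$, the upper bound and $\max\Psi>0$ give $Y(1-2\zeta)=1$.

Conversely, suppose $v$ is counted by $Y(1+4\zeta)$. The lower bound gives $\max_u\Psi(v,u)\ge2\zeta c_1z^2$. Any $v'=(x',y')\in\mathcal P$ with $|y'/x'|\le z$ satisfies

$$1\le|v\wedge v'|\le2xx'|s|.$$

Thus $S_{v'}\le2f_0x|s|\le C/z$, and $\max_u\Psi(v',u)\le\zeta c_1z^2+C/z$. For large $z$ no such $v'$ is the maximizer, so $|s_*|>z$.

Apply (3.12) with $\tau=1-2\zeta$ and $\tau=1+4\zeta$, and let $\zeta\to0$. Since $f_0/f_1=2\sigma^2/r$, we obtain the stated constant. ∎

### 3.2.5 Proof of Theorem 3.4

The arithmetic condition is equivalent to $\inf_k|k|^\mu\Delta_k>0$, where $k$ runs over primitive vectors. Also $n^{-\mu/(4\mu-2)}\asymp h^{\mu/(2\mu-1)}\ge h^{2/3}$.

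Suppose the condition holds. A positive term in $\Omega(K)$ requires $|k|\ge ch^{-1/(2\mu-1)}$. Hence $\Omega(K)\le Ch^{2\mu/(2\mu-1)}$, and (3.6) gives the rate.

Suppose it fails. Take a sequence of primitive $k$ with $|k|^\mu\Delta\to0$, where $\Delta=\Delta_k>0$. In particular $|k|^2\Delta\to0$. Fix a large constant $K$. For each $k$, choose $n$ so that $d=h/|k|$ satisfies

$$K\Delta^2\le d\le2K\Delta^2,\qquad\{r/d\}\le1/2 .$$

This is possible far enough along the sequence. Indeed, in this range $h\asymp|k|\Delta^2=o(|k|^{-3})$. As $n$ varies, $r/d=r|k|(n/\kappa)^{1/2}$ crosses an interval of diverging length in steps of size $O(|k|h)=o(1)$.

For these sample sizes,

$$h^{\mu/(2\mu-1)}=o(\Delta),\qquad h^{4/3}=o(\Delta^2),\qquad|k|h^{1/2}\to0 .\tag{3.13}$$

By Lemmas 3.1(b) and 3.2, uniformly over $|\theta-\theta_0|\le2\Delta$,

$$M_n^h(\theta)-M_n(\theta_0)=M(\theta)-M(\theta_0)+D(\theta)+o_p(\Delta^2).\tag{3.14}$$

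Take $\phi=\arg k$, and take $t$ within $d$ of $t_0$ with $t-r/2\in d\mathbb Z$. By Lemma 3.3(c), the deterministic part of (3.14) is at least $(f_0K/2-C-o(1))\Delta^2$. This exceeds $\Delta^2$ if $K$ is large enough.

Now let $|\theta-\theta_0|\le\Delta/2$, and let $k'$ be attached to $\phi$. If $k'=k$, then $|\gamma|\ge\Delta/2$, and Lemma 3.3(a) gives

$$|D(\theta)|\le Cd^2/\Delta+Ch^{3/2}=o(\Delta^2).$$

If $k'\ne k$, the two vectors are not parallel, so

$$1\le|k\wedge k'|\le2|k||k'|\Delta+2|k|h^{1/2}.$$

By (3.13), eventually $1/|k'|\le4|k|\Delta$. Therefore

$$|D(\theta)|\le Ch/|k'|\le Cd\,|k|^2\Delta=o(\Delta^2).$$

In both cases, (3.14) is at most $o_p(\Delta^2)$, uniformly on this ball. Hence $P(|\hat\theta-\theta_0|>\Delta/2)\to1$. By the first relation in (3.13), the rate fails. ∎

### 3.2.6 Proof of Theorem 3.5

On each pixel, the density $p^\circ$ of $Z^\circ$ equals the average of $p$ over that pixel. Consider the integral of $p^\circ-p$ over a strip. A pixel that meets neither edge contributes zero. A pixel at $z$ that meets an edge contributes at most $Ch^3(1+|z|)^{-2}$. Summing along the two edges gives

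$$\sup_\theta|Em_\theta(Z^\circ)-M(\theta)|\le Ch^2=o(n^{-2/3}).$$

Since $|Z^\circ-Z|\le2h$, we may apply (2.2) to $m_\theta(Z^\circ)-m_\theta(Z)$ with $b=C\max(h,n^{-1/2})$. The resulting bound is $o(n^{-2/3})$. Thus $\hat\theta^\circ$ maximizes $M_n$ up to $o_p(n^{-2/3})$. Lemma 3.1 and the argmax theorem give the limit $W$.

Finally, write $G=(2f_0)^{1/2}G_1$ and $\Lambda=f_1\Lambda_1$, where the law of $G_1$ and the form $\Lambda_1$ do not involve $r$. The process $G_1(\tau\,\cdot)$ has the law of $\tau^{1/2}G_1$. Therefore

$$W\overset d=(2f_0/f_1^2)^{1/3}\,W_1,\qquad W_1=\arg\max(G_1-\Lambda_1).$$

Here $2f_0/f_1^2=8\sigma^4/(r^2f(r/2))$. The function $r^2e^{-r^2/(8\sigma^2)}$ is largest at $r^2=8\sigma^2$. ∎
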